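# Time versus accuracy in the robust recoverable base problem of matroids under structural uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an independence oracle for a matroid on $n$ elements and $s$ failure scenarios, we look for a base that can be repaired by at most $k$ exchanges in every scenario. Ito et al. solved this problem in time doubly exponential in $s$ and asked about approximation. We give a randomized algorithm that allows $c$ extra exchanges and runs in time $2^{\tilde O(s+sk/(c+1)^2)}\mathrm{poly}(n)$. In the oracle model, this exponent is optimal up to a factor $O(\log^3(2sk))$ whenever $(c+1)^2\log(2k)/\gamma\le k\le 2^{\gamma s/(c+1)^2}$, where $\gamma>0$ is an absolute constant. It follows that the minimum $k$ can be approximated within a factor $1+\varepsilon$ in randomized time $2^{\tilde O(s/\varepsilon)}\mathrm{poly}(n)$, which is nearly optimal for small $\varepsilon\ge 2^{-\gamma s}$. It also follows that, for fixed $0<\delta\le 1/2$, additive error $s^{1/2-\delta}$ requires $2^{2^{\Omega(s^{2\delta})}}$ queries, whereas error $O(\sqrt s)$ is known to be achievable in polynomial time.

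**Keywords:** Robust recoverable optimization; Parameterized approximation; Matroid; Oracle complexity

## 1. Introduction

Suppose that we build a spanning tree in a network, knowing $s$ sets of links that may fail. When one of these sets fails, each lost link of the tree must be replaced. We would like a tree that needs few replacements in every scenario.

Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [13] formulated this task for matroids. Let $\mathbf M$ be a matroid of rank $r$ on a set $E$ of size $n$. Let $E_1,\dots,E_s\subseteq E$ be the sets that survive in the scenarios, each of rank $r$. We call a base $B$ *$k$-robust* if $|B\setminus E_i|\le k$ for all $i$. Equivalently, for each $i$, at most $k$ exchanges turn $B$ into a base contained in $E_i$ [13, Lemma 1].

Ito et al. showed that finding a $k$-robust base is NP-hard, and that it can be done in time $2^{O(s2^s)}\mathrm{poly}(n)$. They left open the approximation of the minimum possible $k$. We ask how much time is needed for a given accuracy, and so we study the following problem.

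> **Approximate Robust Base Problem**
>
> **Input:** A matroid $\mathbf M$ given by an independence oracle, spanning sets $E_1,\dots,E_s$, and integers $k\ge1$ and $c\ge0$.
>
> **Output:** A $(k+c)$-robust base, or "no." The answer "no" is allowed only if there is no $k$-robust base.

The problem of [13] is the case $c=0$. A randomized algorithm must be correct with probability at least $2/3$. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $s$, $k$ and $1/\varepsilon$. We fix $\gamma=2^{-18}$, a constant that we have not optimized.

Our results are as follows.

1. For every matroid, the problem can be solved by a randomized algorithm in time
$$2^{O\left((s+sk/(c+1)^2)\log^3(2sk)\right)}\mathrm{poly}(n)$$
(Theorem 13). Thus the main term of the exponent decreases quadratically with the permitted error.

2. Every randomized algorithm needs $2^{\Omega(sk/(c+1)^2)}$ oracle queries, provided that
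$$(c+1)^2\log(2k)/\gamma\ \le\ k\ \le\ 2^{\gamma s/(c+1)^2} \tag{1}$$
(Theorem 4). In this range, the two exponents agree up to a factor $O(\log^3(2sk))$.

3. The minimum $k$ can be approximated within a factor $1+\varepsilon$ in randomized time $2^{\tilde O(s/\varepsilon)}\mathrm{poly}(n)$. For sufficiently small $\varepsilon\ge2^{-\gamma s}$, this task needs $2^{\Omega(s/\varepsilon)}$ queries (Corollaries 14 and 5).

4. If $k$ is unrestricted and $(c+1)^2\le\gamma s/(2\log s)$, then $2^{2^{\Omega(s/(c+1)^2)}}$ queries are needed (Corollary 5). Hence the doubly exponential dependence in [13] is unavoidable for every constant error. Moreover, no oracle algorithm with running time $2^{\mathrm{poly}(s)}\mathrm{poly}(n)$ achieves error $o(\sqrt{s/\log s})$, although error $O(\sqrt s)$ takes only polynomial time [3].

We do not determine the optimal running time when $k$ exceeds the upper limit in (1).

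### Related work

Eisenbrand, Rohwedder and Węgrzycki [11] studied bases with a prescribed $s$-dimensional weight. For bounded integer weights, their algorithm is doubly exponential in $s$ on general matroids. On represented linear matroids it takes randomized time $s^{O(s^2)}\mathrm{poly}(n)$, so our doubly exponential lower bound cannot extend to that class.

Doron-Arad, Kulik and Shachnai [9] ruled out pseudo-polynomial oracle algorithms for one exact constraint, and also fully polynomial approximation schemes for budgeted problems. Their method of hiding one base goes back to lower bounds such as those of Jensen and Korte [14]. We use it too, but we must exclude all nearly feasible sets as well as the feasible ones.

A robust base is a degree-bounded base in the sense of Király, Lau and Singh [16]. Polynomial-time rounding gives additive error $O(\sqrt{k\log s}+\log s)$ [8] or $O(\sqrt s)$ [3]; see [6] for recent weighted results. The order $\sqrt s$ is NP-hard to improve already for discrepancy minimization [7]. NP-hardness, however, does not exclude a smaller error in time $2^{\mathrm{poly}(s)}$.

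For $s$ arbitrary nonnegative cost functions, there are multi-criteria approximation schemes with running times $n^{O(s^2/\varepsilon)}$ [12] and $n^{O(s^{1.5}/\varepsilon)}$ [3]. For one objective and one linear constraint, an efficient scheme is known [10]. Our scheme is for the zero-one costs that describe failures. For these costs, plain enumeration (Section 4) combined with [8] gives time $2^{\tilde O(s/\varepsilon^2)}\mathrm{poly}(n)$. Table 1 compares the bounds.

**Table 1.** Bounds for oracle matroids, omitting factors $\mathrm{poly}(n)$. Entries marked $*$ are proved here.

| Guarantee | Parameters | Time | Query lower bound |
|---|---|---|---|
| $k+O(\sqrt s)$ | none | polynomial [3] | |
| $k+c$ | $s$ | $2^{O(s2^s)}$ [13] | $2^{2^{\Omega(s/(c+1)^2)}}$ if $(c+1)^2\le\frac{\gamma s}{2\log s}$ [$*$] |
| $k+c$ | $s,k$ | $2^{\tilde O(s+sk/(c+1)^2)}$ [$*$] | $2^{\Omega(sk/(c+1)^2)}$ under (1) [$*$] |
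| $(1+\varepsilon)k$ | $s,\varepsilon$ | $2^{\tilde O(s/\varepsilon)}$ [$*$] | $2^{\Omega(s/\varepsilon)}$ for small $\varepsilon\ge2^{-\gamma s}$ [$*$] |

Our algorithm borrows two ideas. Sampling with probability inverse to connectivity comes from the sparsification of graphs and matroids [4,15,18]. Passing to a subset with small growth is in the spirit of Petridis's proof of Plünnecke's inequality [17]. We combine them to design the set of errors that the algorithm is allowed to make.

## 2. Preliminaries

We write $\mathrm{rk}$ and $\mathrm{cl}$ for the rank and closure functions of $\mathbf M$. A *hyperplane* is a closed set of rank $r-1$, and a *cocircuit* is the complement of a hyperplane. There are at most $n^{r-1}$ cocircuits.

We use two standard facts. First, a set spans an element $e$ if and only if it meets every cocircuit containing $e$. Second, if $B$ is a base and $e\in B$, then $D=E\setminus\mathrm{cl}(B-e)$ is a cocircuit containing $e$, and $B-e+g$ is a base for every $g\in D$.

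The *failure vector* $w(e)\in\{0,1\}^s$ has $w(e)_i=1$ exactly when $e\notin E_i$. We put $w(X)=\sum_{e\in X}w(e)$. Thus a base $B$ is $k$-robust if and only if $w(B)\le k\mathbf 1$. The characteristic vector of $X$ is $\chi_X$, and $\|\cdot\|$ is the Euclidean norm.

We need the following rounding result.

**Lemma 1** (Bansal and Nagarajan [3]). *There are a constant $C_0\ge1$ and a randomized polynomial-time algorithm with the following property. Let $b\in\mathbb Z_+^s$, and suppose that $\|w(e)\|_1\le\Delta$ for all $e\in E$. If some base $B^*$ satisfies $w(B^*)\le b$, then with probability at least $9/10$ the algorithm finds a base $B$ with*
$$w(B)\le b+C_0\min\{\sqrt s,\ \sqrt\Delta\,\log(2s)\}\,\mathbf 1 .$$

In [3], the second term is $\sqrt\Delta\log n$. To obtain our form, start from a vertex of the linear relaxation. It lies in a face of the base polytope of dimension at most $s$. This face is itself a base polytope, whose dimension is $n$ minus the number of connected components of its matroid. Hence the vertex has at most $2s$ fractional coordinates, and all other elements can be contracted or deleted.

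## 3. Hardness

In this section, $s$, $k$ and $c$ satisfy (1). We construct scenarios whose nearly feasible sets form many small, well-separated clusters. A matroid can then forbid each cluster independently of the others.

Set
$$d=8(4c+1)^2,\qquad \ell=\lfloor s/2\rfloor,\qquad m=\lfloor \ell/(64d)\rfloor,\qquad n=2^m .$$
We have $d\le128(c+1)^2$, and (1) gives $m\ge s/(2^{15}(c+1)^2)\ge 8\log k$. Consequently $m=\Theta(s/(c+1)^2)$, and
$$k\ge1024\,d\log(2k+1),\qquad n\ge(2k)^4,\qquad 64dm\le\ell\le128dm. \tag{2}$$
Let $E=\{1,\dots,n\}$. For a matrix $A\in\{\pm1\}^{\ell\times n}$, call a $2k$-element set $X$ *balanced* if $A\chi_X=0$.

**Lemma 2.** *There is a matrix $A\in\{\pm1\}^{\ell\times n}$ with the following properties.*

1. *There are at least $n^{11k/8}/4$ balanced sets.*
2. *Every $v\in\{0,\pm1\}^n$ with between $2d$ and $4d$ nonzero entries satisfies $\|Av\|_\infty>4c$.*
3. *Every row has at least $3k$ entries of each sign.*

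**Proof.** Choose a $2k$-element set $X^*$ uniformly at random. Then choose the rows independently and uniformly among the sign vectors that sum to zero on $X^*$. We show that each property fails with probability at most $1/4$.

*Property 1.* The mean number of balanced sets of a uniformly random sign matrix is
$$\mu=\binom n{2k}\left(\binom{2k}k4^{-k}\right)^{\ell}\ge\left(\frac n{2k}\right)^{2k}(2k+1)^{-\ell}\ge n^{3k/2}\,n^{-k/8},$$
where the last step uses (2). Our experiment produces a given matrix with $\beta$ balanced sets with probability $2^{-\ell n}\beta/\mu$. Therefore the matrices with $\beta<\mu/4$ have total probability at most $1/4$.

*Property 2.* Fix $X^*$, a vector $v$ with support $V$, and one row $a$. Assign to each element of $V\cap X^*$ its own partner in $X^*\setminus V$. This is possible because $2k\ge8d$. Call an element of $V$ *free* if it lies outside $X^*$ or if its sign in $a$ differs from that of its partner.

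Each element of $V$ is free with probability at least $1/2$. By Markov's inequality for the number of non-free elements, at least $|V|/4\ge d/2$ elements are free with probability at least $1/3$.

Condition on the set of free elements and on the signs of the other elements of $V$. The free signs are then independent and uniform. Indeed, flipping a sign outside $X^*$ preserves the distribution, and so does swapping the signs of two partners.

A sum of $j$ independent uniform signs takes each value with probability at most $1/\sqrt j$. An interval of length $8c$ contains at most $4c+1$ of its possible values. So, if at least $d/2$ elements are free, the conditional probability that $|\langle a,v\rangle|\le4c$ is at most $(4c+1)/\sqrt{d/2}=1/2$.

Each row therefore has $|\langle a,v\rangle|>4c$ with probability at least $1/6$. There are at most $(2n+1)^{4d}\le2^{8dm}\le2^{\ell/8}$ choices of $v$. Hence the failure probability is at most $2^{\ell/8}(5/6)^\ell\le2^{-\ell/8}\le1/4$.

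*Property 3.* The $n-2k$ entries of a row outside $X^*$ are independent uniform signs. If one sign occurs fewer than $3k$ times, then the number of positive entries among them deviates from its mean by at least $n/8$. By Chebyshev's inequality, this has probability at most $16/n$. Finally, (2) gives $\ell\le km/8\le n/64$. $\square$

The matroids in the next lemma are elementary split matroids [5]; see [1] for a related construction. We include the short verification.

**Lemma 3.** *Let $\mathcal Z$ be a family of $2k$-element subsets of $E$ such that $|Z\setminus Z'|>2d$ for distinct $Z,Z'\in\mathcal Z$. Then*
$$\{I\subseteq E\mid |I|\le2k,\ |I\cap Z|\le2k-d\ \ \forall Z\in\mathcal Z\}$$
*is the family of independent sets of a matroid $\mathbf M(\mathcal Z)$. In this matroid, every set of size at least $2k+d$ has rank $2k$.*

**Proof.** Distinct members of $\mathcal Z$ share fewer than $2k-2d$ elements. Hence
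$$|I|\le2k\ \Longrightarrow\ |I\cap Z|\ge2k-d\ \text{ for at most one } Z\in\mathcal Z. \tag{3}$$
Say that $Z$ is *tight* for $I$ if $|I\cap Z|=2k-d$.

Only the augmentation axiom needs proof. Let $I$ and $I'$ be independent with $|I|<|I'|$. If no set is tight for $I$, then any element of $I'\setminus I$ can be added to $I$. Otherwise exactly one set $Z$ is tight, and $|I'\setminus Z|>|I\setminus Z|$. Then $I'\setminus(I\cup Z)$ is nonempty, and any of its elements can be added.

Now let $|W|\ge2k+d$, and suppose that a maximal independent subset $I$ of $W$ has $|I|<2k$. Then $W\subseteq I\cup Z$ for a tight set $Z$. This is impossible because $|I\cup Z|\le2k+d-1$. $\square$

**Theorem 4.** *Suppose that $s$, $k$ and $c$ satisfy (1). Every randomized algorithm for the* Approximate Robust Base Problem *with these parameters makes at least*
$$n^k/2=2^{\Omega(sk/(c+1)^2)}$$
*oracle queries in the worst case, already on matroids of rank $2k$ with $n=2^{\Theta(s/(c+1)^2)}$ elements.*

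**Proof.** Take $A$ from Lemma 2. Each row defines two scenarios: the elements with positive entries survive in one, and those with negative entries survive in the other. If $s$ is odd, repeat one scenario. A $2k$-element set $X$ satisfies $w(X)\le(k+c)\mathbf 1$ if and only if $\|A\chi_X\|_\infty\le2c$. Call such a set *acceptable*.

If $X$ and $Y$ are acceptable, then $\|A(\chi_X-\chi_Y)\|_\infty\le4c$. By Property 2, either $|X\setminus Y|<d$ or $|X\setminus Y|>2d$. The triangle inequality now shows that $|X\setminus Y|<d$ defines an equivalence relation on acceptable sets. Each class has at most $(2n+1)^{2d}\le n^{4d}$ members.

Form $\mathcal Z$ by choosing one member of each class, taking a balanced member whenever there is one. By Property 1 and (2), the number of balanced members of $\mathcal Z$ is at least $n^{11k/8-4d}/4\ge n^k$.

Let $\mathbf M_0=\mathbf M(\mathcal Z)$. For each balanced $Z\in\mathcal Z$, let $\mathbf M_Z=\mathbf M(\mathcal Z\setminus\{Z\})$. By Property 3 and Lemma 3, every scenario is spanning in all these matroids.

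An acceptable set shares more than $2k-d$ elements with the representative of its class, so it is dependent in $\mathbf M_0$. On the other hand, $Z$ is a $k$-robust base of $\mathbf M_Z$. By (3), a single query distinguishes $\mathbf M_0$ from $\mathbf M_Z$ for at most one $Z$.

Consider an algorithm that makes at most $q$ queries, and let it query its output as well. Fix its random bits and run it on $\mathbf M_0$. For all but at most $q+1$ balanced $Z\in\mathcal Z$, the run on $\mathbf M_Z$ is identical. Such a run cannot return an acceptable base of $\mathbf M_Z$, so it is incorrect.

Averaging over the random bits and over $Z$ gives $(q+1)/n^k\ge2/3$. Hence $q\ge n^k/2$. $\square$

**Corollary 5.** *The following bounds hold for randomized algorithms, on instances with at most $2^s$ elements.*

1. *If $s\ge2$, $(c+1)^2\le\gamma s/(2\log s)$ and $k$ is unrestricted, then the* Approximate Robust Base Problem *requires $2^{2^{\Omega(s/(c+1)^2)}}$ queries.*
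2. *There is a constant $\varepsilon_0>0$ such that, for $2^{-\gamma s}\le\varepsilon\le\varepsilon_0$, finding a base whose robustness is within a factor $1+\varepsilon$ of the minimum requires $2^{\Omega(s/\varepsilon)}$ queries.*

**Proof.** For the first statement, take $k=\lfloor2^{\gamma s/(c+1)^2}\rfloor\ge s^2$. Then
$$\gamma k/\log(2k)\ge\gamma s^2/(3\log s)\ge(c+1)^2,$$
so Theorem 4 applies.

For the second statement, take $c=0$ and $k=\lceil1/\varepsilon\rceil-1$. Condition (1) holds if $\varepsilon_0$ is small enough. Since $(1+\varepsilon)k<k+1$, the approximation algorithm finds a $k$-robust base whenever one exists. $\square$

## 4. Fixed-parameter approximation: warm-up

We first shrink the instance, using exchanges that never increase the failure vector of a base. The two reduction rules are standard.

**Lemma 6.** *In polynomial time, we can either solve a given instance or reduce it to a minor with the same $s$, $k$ and $c$ such that no element is a loop, no failure vector is zero, and*
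$$c<r\le sk,\qquad n\le r2^s. \tag{4}$$

**Proof.** Let $I_0$ be a maximal independent set of elements with failure vector zero. Contract $I_0$ and delete the other elements with failure vector zero. For any original base $B$, we can extend $I_0$ to a base inside $I_0\cup B$, and its failure vector is at most $w(B)$. Conversely, adding $I_0$ to a base of the minor gives an original base with the same failure vector.

Next, for each $v\in\{0,1\}^s$, keep only a maximal independent subset of the elements with failure vector $v$. Suppose that a base $B$ contains a discarded element $e$. The kept elements with vector $w(e)$ span $e$, so one of them lies outside $\mathrm{cl}(B-e)$ and can replace $e$. Thus this step preserves the rank and the set of failure vectors of bases. It leaves no loops and at most $r2^s$ elements, where $r$ is now the rank of the minor.

A $k$-robust base of the minor has at most $sk$ elements. If $r>sk$, we answer "no." If $r\le c$, every base is a valid output. $\square$

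**Theorem 7.** *The case $c=0$ can be solved in time $2^{O(sk\log(2sk))}\mathrm{poly}(n)$.*

**Proof.** Apply Lemma 6. An element is now described by the scenarios in which it fails, followed by an index of at most $r$. A $k$-robust base is therefore described by at most $2sk$ symbols from an alphabet of size $s+r$. Try all such descriptions. $\square$

To benefit from $c>0$, we must exchange elements with different failure vectors. One such exchange changes each coordinate by at most one. However, we need far more than $c$ exchanges, and their errors may accumulate.

We will keep the accumulated error inside a set $S$ of small vectors. Among the bases whose error lies in $S$, we consider one that is optimal for random priorities. Each of its elements has better priority than all its permitted substitutes. For a suitable $S$, this forces the base into a short list determined by its error vector alone.

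## 5. Fixed-parameter approximation: main result

We assume that Lemma 6 has been applied. Set
$$\Delta=\left\lfloor\frac{c^2}{4C_0^2\log^2(2s)}\right\rfloor,\qquad H=\{e\in E\mid\|w(e)\|_1>\Delta\}.$$
We call the elements of $H$ *heavy*. Lemma 1 will handle the other elements with error at most $c/2$. The number $t$ of heavy elements in a $k$-robust base satisfies
$$t\le\frac{sk}{\Delta+1}=O\!\left(\frac{sk\log^2(2s)}{(c+1)^2}\right). \tag{5}$$

We first measure how many substitutes an element has. For $e\in Y\subseteq E$, let
$$\lambda(e,Y)=\min\{|D\cap Y|\mid D\text{ is a cocircuit containing }e\}.$$
This is a positive integer, and it is nondecreasing in $Y$.

**Lemma 8.**

1. *We can compute in polynomial time an integer $\lambda'(e,Y)$ with $\lambda(e,Y)/r\le\lambda'(e,Y)\le\lambda(e,Y)$.*
2. *Every chain $E\supseteq Y_0\supseteq Y_1\supseteq\dots\supseteq Y_h$ satisfies*
$$\sum_{j=1}^{h}\ \sum_{e\in Y_{j-1}\setminus Y_j}\frac1{\lambda(e,Y_{j-1})}\le2rs .$$

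**Proof.** For the first statement, start from $Y-e$. While the current set spans $e$, remove a maximal independent subset of it. Let $j$ be the number of removals, and put $\lambda'(e,Y)=j+1$.

Each removed set spans $e$, so every cocircuit containing $e$ has at least $j+1$ elements in $Y$. The final set does not span $e$, so some cocircuit containing $e$ avoids it. This cocircuit has at most $1+jr\le r(j+1)$ elements in $Y$.

For the second statement, the monotonicity of $\lambda$ lets us refine the chain so that elements leave one at a time. Let $Y(x)$ contain each element of $Y$ independently with probability $x$, and define
$$\Phi(Y)=\int_0^1\mathbb E[\mathrm{rk}(Y(x))]\,\frac{dx}{x}.$$
The expectation is at most $\min\{xn,r\}$. By (4),
$$0\le\Phi(Y)\le r(1+\ln(n/r))\le2rs .$$
A sample from $Y-e$ fails to span $e$ if it avoids a cocircuit attaining $\lambda(e,Y)$. Therefore
$$\Phi(Y)-\Phi(Y-e)=\int_0^1\Pr[e\notin\mathrm{cl}((Y-e)(x))]\,dx\ \ge\int_0^1(1-x)^{\lambda(e,Y)-1}dx=\frac1{\lambda(e,Y)}.$$
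Summing along the chain proves the claim. $\square$

The error vectors will lie in a box, which we weight by a Gaussian function. Define
$$Q=\{z\in\mathbb Z^s\mid\|z\|_\infty\le c/4\},\qquad \alpha=\frac{16\ln(4s)}{(c+1)^2},\qquad \rho(z)=\exp(-\alpha\|z\|^2).$$
For a set $X$ of vectors, put $\rho(X)=\sum_{z\in X}\rho(z)$. The following estimates are standard [2].

**Lemma 9.** *For every $p\in\mathbb R^s$, we have $\rho(\mathbb Z^s-p)\le\rho(\mathbb Z^s)\le2\rho(Q)$.*

**Proof.** Let $\theta(y)=\sum_{x\in\mathbb Z}\exp(-\alpha(x-y)^2)$. Poisson summation gives
$$\theta(y)=\sqrt{\pi/\alpha}\sum_{j\in\mathbb Z}\exp(-\pi^2j^2/\alpha)\cos(2\pi jy)\le\theta(0).$$
Taking the product over the coordinates proves the first inequality.

Put $y=(c+1)/4$. An integer $x>c/4$ satisfies $x\ge y$, and so $x^2\ge y^2+(x-y)^2$. Hence
$$\sum_{|x|>c/4}\exp(-\alpha x^2)\le2\exp(-\alpha y^2)\,\theta(y)\le\frac{\theta(0)}{2s}.$$
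A union bound over the coordinates gives $\rho(\mathbb Z^s\setminus Q)\le\rho(\mathbb Z^s)/2$. $\square$

Fix a positive integer $t$ satisfying (5) and a vector $b\in\{0,\dots,k\}^s$. These are our guesses for the size and the failure vector of the heavy part of a solution. Let $p=b/t$. For $z\in Q$ and $e\in H$, define
$$a(z,e)=\frac{\rho(z+w(e)-p)}{\rho(z)}.$$
For $S\subseteq Q$ and $y\in\mathbb Z^s$, define
$$N_S(y)=\{g\in H\mid y-w(g)\in S\}.$$
Replacing $e$ by $g$ will change an error vector $z$ into $z+w(e)-w(g)$. Thus $N_S(z+w(e))$ consists of the replacements for $e$ that keep the error in $S$. It contains $e$ whenever $z\in S$.

The next lemma is the central step. We cannot control which error vector the optimal base will have, so the bound must hold at every point of $S$.

**Lemma 10.** *In time polynomial in $|Q|$, $n$, $s$ and $k$, we can find a nonempty set $S\subseteq Q$ such that every $z\in S$ satisfies*
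$$\sum_{e\in H}\frac{a(z,e)}{\lambda'(e,N_S(z+w(e)))}\le8r^2s. \tag{6}$$

**Proof.** Start with $S=Q$. Repeatedly remove a point at which the left-hand side of (6) is too large, recomputing the sums after each removal. By evaluating the sums to constant relative accuracy, we can remove a point only if its sum exceeds $4r^2s$, and stop only when all remaining sums are at most $8r^2s$.

Suppose that every point is removed. Let $S_z$ be the current set just before $z$ is removed. Multiplying the removal condition by $\rho(z)$ and using $\lambda'\ge\lambda/r$, we obtain
$$4r^2s\,\rho(Q)<r\sum_{z\in Q}\sum_{e\in H}\frac{\rho(z+w(e)-p)}{\lambda(e,N_{S_z}(z+w(e)))}.$$

Group the terms according to $y=z+w(e)$. For a fixed $y$, the sets $N_S(y)$ form a decreasing chain as the process runs. When $z$ is removed, the elements that leave $N_S(y)$ are exactly the $e\in H$ with $z+w(e)=y$. By Lemma 8, the terms belonging to $y$ sum to at most $2rs\,\rho(y-p)$.

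Lemma 9 now gives
$$4r^2s\,\rho(Q)<2r^2s\,\rho(\mathbb Z^s-p)\le4r^2s\,\rho(Q),$$
a contradiction. $\square$

Fix this set $S$. Give each $e\in H$ an independent priority $u_e$, uniform in $[0,1]$, and let $L=\lceil\ln(10|Q|n^r)\rceil$. For $z\in S$, the *candidates* at $z$ are
$$W(z)=\left\{e\in H\ \middle|\ u_e\le\frac{L}{\lambda'(e,N_S(z+w(e)))}\right\}.$$
Let $\mathcal L$ be the list of all pairs $(z,J)$ such that $z\in S$, $J\subseteq W(z)$, $|J|=t$, and
$$\sum_{e\in J}\left(\|z+w(e)-p\|^2-\|z\|^2\right)\le s(2k+c^2). \tag{7}$$

For each $z$, these sets $J$ can be listed with polynomial delay by backtracking. A partial choice can be completed if and only if it can be completed by the remaining candidates with the smallest summands in (7).

**Lemma 11.** *The expected size of $\mathcal L$ is at most*
$$T=|Q|\,\exp\!\big(\alpha s(2k+c^2)\big)\,(8r^2sL)^t .$$

**Proof.** Inequality (7) says that
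$$\exp\!\big(\alpha s(2k+c^2)\big)\prod_{e\in J}a(z,e)\ge1 .$$
The priorities are independent, and $S$ does not depend on them. Therefore
$$\mathbb E|\mathcal L|\le\exp\!\big(\alpha s(2k+c^2)\big)\sum_{z\in S}\ \sum_{J\subseteq H,\,|J|=t}\ \prod_{e\in J}\frac{L\,a(z,e)}{\lambda'(e,N_S(z+w(e)))}.$$
By (6), the sum over $J$ is at most $(8r^2sL)^t$. $\square$

**Lemma 12.** *Let $B^*$ be a $k$-robust base with $|B^*\cap H|=t$ and $w(B^*\cap H)=b$. With probability at least $9/10$, the list $\mathcal L$ contains a pair $(z,J)$ such that $(B^*\setminus H)\cup J$ is a base and $\|w(J)-b\|_\infty\le c/2$.*

**Proof.** For a fixed nonempty $X\subseteq H$, the inequality
$$\min_{g\in X}u_g\le L/|X| \tag{8}$$
fails with probability at most $\exp(-L)$. There are at most $|Q|n^r$ sets of the form $D\cap N_S(z+w(e))$, where $z\in S$, $e\in H$, and $D$ is a cocircuit containing $e$. With probability at least $9/10$, all of them satisfy (8). Assume that this happens.

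Fix any $z_0\in S$. Call $J\subseteq H$ *admissible* if $(B^*\setminus H)\cup J$ is a base and
$$z_0+b-w(J)\in S .$$
The set $B^*\cap H$ is admissible, and every admissible set has size $t$. Choose an admissible $J$ that minimizes $\sum_{e\in J}u_e$. Put
$$B=(B^*\setminus H)\cup J,\qquad z=z_0+b-w(J).$$
Since $z,z_0\in Q$, we have $\|w(J)-b\|_\infty\le c/2$. It remains to show that $(z,J)\in\mathcal L$.

We first show that $J\subseteq W(z)$. Let $e\in J$, and put
$$X=(E\setminus\mathrm{cl}(B-e))\cap N_S(z+w(e)).$$
Then $e\in X$. For each $g\in X$, the set $B-e+g$ is a base and $z+w(e)-w(g)\in S$. Hence $J-e+g$ is admissible, and the choice of $J$ gives $u_e\le u_g$. By (8),
$$u_e\le\frac L{|X|}\le\frac L{\lambda(e,N_S(z+w(e)))}\le\frac L{\lambda'(e,N_S(z+w(e)))}.$$
Thus $e\in W(z)$.

We next verify (7). Because $tp=b$, its left-hand side equals
$$2\langle z,z_0-z\rangle+\sum_{e\in J}\|w(e)-p\|^2 .$$
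The first term is at most $\|z_0\|^2/2\le sc^2/32$. For the second term, we use $\langle w(e),p\rangle\ge0$, $w(e)\in\{0,1\}^s$ and $b_i\le\min\{t,k\}$. These give
$$\sum_{e\in J}\|w(e)-p\|^2\le\sum_{i=1}^s\left(w(J)_i+\frac{b_i^2}{t}\right)\le s(2k+c/2).$$
Since $c/2+c^2/32\le c^2$ for every integer $c\ge0$, inequality (7) follows. $\square$

We can now describe the algorithm.

1. Apply Lemma 6.
2. For every guess $(t,b)$, construct $S$, draw the priorities, and generate $\mathcal L$. Abandon the guess if more than $10T$ pairs appear.
3. For every listed pair $(z,J)$ with $J$ independent, apply Lemma 1 to the restriction of $\mathbf M/J$ to $E\setminus H$, with bounds $k\mathbf 1-b$. Do the same once with $J=\emptyset$ and $b=0$.
4. If one of these calls returns a set $I$ such that $I\cup J$ is a $(k+c)$-robust base, output it together with the elements contracted in Step 1. Otherwise answer "no."

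**Theorem 13.** *For every matroid given by an independence oracle, the* Approximate Robust Base Problem *can be solved by a randomized algorithm in time*
$$2^{O\left((s+sk/(c+1)^2)\log^3(2sk)\right)}\mathrm{poly}(n).$$
*Every base that the algorithm outputs is $(k+c)$-robust. If a $k$-robust base exists, it outputs a base with probability at least $2/3$.*

**Proof.** Every output is checked, so only the answer "no" can be wrong. Let $B^*$ be a $k$-robust base of the reduced instance.

Suppose first that $B^*\cap H\ne\emptyset$, and consider the correct guess $(t,b)$. By Lemma 11 and Markov's inequality, this guess is abandoned with probability at most $1/10$. So, with probability at least $8/10$, Step 3 examines a set $J$ as in Lemma 12. If $B^*\cap H=\emptyset$, the choice $J=\emptyset$, $b=0$ has the same properties.

For this $J$, the set $B^*\setminus H$ is a base of the minor used in Step 3, and $w(B^*\setminus H)\le k\mathbf 1-b$. By Lemma 1 and the choice of $\Delta$, with probability at least $9/10$ we obtain a base $I$ of this minor with
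$$w(I)\le k\mathbf 1-b+(c/2)\mathbf 1 .$$
Then $I\cup J$ is a $(k+c)$-robust base. The overall success probability is at least $7/10$.

It remains to bound the time. By (4), both $|Q|$ and the number of guesses are $2^{O(s\log(2sk))}$, and $8r^2sL$ is polynomial in $sk$. Moreover,
$$\alpha s(2k+c^2)=O\!\left(\left(s+\frac{sk}{(c+1)^2}\right)\log(2s)\right).$$
Together with (5), this gives $\log T=O((s+sk/(c+1)^2)\log^3(2sk))$. Each listed pair takes polynomial time, and Lemma 10 bounds the cost of constructing $S$. $\square$

**Corollary 14.** *Let $k^*$ be the minimum $k\ge0$ for which a $k$-robust base exists, and let $0<\varepsilon\le1$. With probability at least $2/3$, we can find a $\lfloor(1+\varepsilon)k^*\rfloor$-robust base in time*
$$2^{O((s/\varepsilon)\log^3(2s/\varepsilon))}\mathrm{poly}(n).$$

**Proof.** If the elements that never fail contain a base, return it. Otherwise try each $k=1,\dots,r$ and return the best base found.

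For $k\ge C_0\sqrt s/\varepsilon$, use Lemma 1, whose error is at most $\varepsilon k$. For smaller $k$, use Theorem 13 with $c=\lfloor\varepsilon k\rfloor$. In this case $k/(c+1)^2\le1/\varepsilon$ and $\log(2sk)=O(\log(2s/\varepsilon))$, which gives the stated time. The call with $k=k^*$ succeeds with probability at least $2/3$. $\square$

## 6. Conclusion

In the range (1), the optimal exponent for additive error $c$ on oracle matroids is $sk/(c+1)^2$, up to a factor $O(\log^3(2sk))$.

The main remaining question concerns larger $k$. Can error $c$ be achieved in time $2^{\mathrm{poly}(s)\,2^{\tilde O(s/(c+1)^2)}}\mathrm{poly}(n)$ for every $k$? This would nearly match Corollary 5. Our method does not give such a bound, because it pays separately for each heavy element of the solution.

It would also be interesting to derandomize Theorem 13 and to include a construction cost for the first-stage base.
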